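# Statistical Limits of the Resilient Equilibrium

Claude

*Autonomous unpublished manuscript*

## Abstract

Resilient constrained learning chooses how much to relax each of $m$ requirements by equating the marginal gain of relaxing with its marginal cost. Its guarantees concern the optimal value, which is typically learned to accuracy $\xi\asymp N^{-1/2}$ from $N$ samples. This paper studies how accurately the relaxations themselves can be learned. For every convex, differentiable, strictly increasing cost, the worst-case error of any estimator is at least of order $N^{-1/4}$. We then let the equilibrium condition hold up to a small tolerance $\epsilon$ and optimize over all ways of selecting an approximate equilibrium from the perturbation function. For the cost $\|u\|^2/2$, the optimal error is still of order $\sqrt\xi$ when $\epsilon^2\le m\xi$. Otherwise, with $L=\ln(e+\epsilon^2/(m\xi))$ and provided $L\le m$, it is $\xi\sqrt{mL}/\epsilon$ up to factors of order $\sqrt{\ln(eL)}$. The lower bound holds for linear losses on convex classes. The upper bound follows a gradient flow on an entropic smoothing of the problem and is information-theoretic.

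## 1 Introduction

Fairness, robustness and invariance requirements are often imposed on learning systems as constraints on expected losses [2, 3]. Suitable constraint levels depend on the data distribution and are rarely known in advance. Hounie, Ribeiro and Chamon [1] proposed to learn them. Their *resilient equilibrium* relaxes the constraints until the marginal improvement of the objective equals the gradient of a relaxation cost $h$. The resulting relaxation is both the specification that the model must meet and a measure of how difficult each requirement is.

The theory, however, is about optimal values. The main theorem of [1] bounds the difference between the statistical value and the empirical dual value, and the recent extension to pointwise constraints [4] also bounds values. Under strong convexity, a value error $\xi$ yields a solution error of order $\sqrt\xi$. This conversion is classical [6], and Elenter, Chamon and Ribeiro [5] prove square-root bounds of this kind for the constraint values in dual learning. Applied to [1], it gives the rate $N^{-1/4}$ for the relaxations. Our first contribution is that neither a better cost nor a better estimator improves this exponent:

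**(C1)** For every admissible cost, the resilient equilibrium cannot be estimated faster than $N^{-1/4}$ in the worst case (Section 3.2).

Since the cost is a design choice, one may accept a relaxation at which the marginal gains and costs differ by at most $\epsilon$. There are many such relaxations, and we are free to select the one that is easiest to learn. Our main results quantify what this freedom is worth:

**(C2)** For small $\epsilon$, we prove a lower bound that covers every selection depending on the perturbation function, and every estimator. It contains a factor $\sqrt m$ and, when $m$ is large enough, nearly a factor $\sqrt{\ln N}$ (Thm. 1).

**(C3)** We construct a selection that, for quadratic costs, matches this bound up to a factor of order $\ln\ln N$, unless $N$ is exponentially large in $m$ (Thm. 2 and Cor. 1).

## 2 Learning with Relaxed Constraints

We use the setting of [1]. A predictor $\phi\in\mathcal F$ has risks $R_i(\phi)=\mathbb E_{\mathcal D_i}[\ell_i(\phi(\mathbf x),y)]$, $i=0,\dots,m$. The objective loss $\ell_0$ is bounded, and the constraint losses are scaled to $[-1,1]$. Relaxations can then be restricted to $\mathcal U=[0,1]^m$. Unmarked norms are Euclidean.

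Let $\mathcal K$ be the closed convex hull of the risk vectors $(R_0(\phi),\dots,R_m(\phi))$. The *perturbation function* is
$$P(u)=\min\{r_0:\ r\in\mathcal K,\ r_i\le u_i\text{ for }i\ge1\},\qquad u\in\mathcal U,$$
with $\min\emptyset=\infty$. This is the function studied in [1] whenever the cost-constraint epigraph is closed and convex. We define $\hat P$ in the same way from the empirical risks of a parametrized class $\mathcal F_\theta\subseteq\mathcal F$, using $N$ samples per distribution.

**Assumption 1 (admissible cost).** The function $h$ is convex, continuously differentiable and strictly increasing in each coordinate, with $h(0)=0$.

The resilient equilibria are the minimizers of $P+h$ [1, Prop. 4]. We also need the values for linearly tilted costs,
$$V_P(w)=\min_{u\in\mathcal U}\ P(u)+h(u)+w^Tu,\qquad \operatorname{gap}(P,P')=\max_{\|w\|\le1}|V_P(w)-V_{P'}(w)|.$$
By the minimax theorem, $V_{\hat P}(w)$ is the empirical dual value of [1] for the cost $h(u)+w^Tu$ on $\mathcal U$. The argument behind [1, Thm. 1] controls all these values at once.

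**Proposition 1.** *Suppose Assumptions 3–5 of [1] hold: the losses are $M$-Lipschitz, $\mathcal F_\theta$ approximates $\mathcal F$ within $\nu$, and each empirical risk is uniformly within $\xi_0$ of its mean with probability $1-\delta$. Then, with probability $1-(m+1)\delta$,*
$$\operatorname{gap}(P,\hat P)\le\big(1+\sqrt m+\max_{\mathcal U}\|\nabla h\|_1\big)(M\nu+\xi_0).$$

From now on, $\xi$ denotes a bound on $\operatorname{gap}(P,\hat P)$. The classical conversion to relaxations reads as follows. Both propositions are proved in Appendix C.

**Proposition 2.** *If $h$ is $\mu$-strongly convex and $\operatorname{gap}(P,P')\le\xi\le1/(4\mu)$, then the resilient equilibria of $P$ and $P'$ are within $2\sqrt{\xi/\mu}$ of each other.*

## 3 Limits of Resilient Learning

### 3.1 Approximate Equilibria

> **Definition 1.** A relaxation is *$\epsilon$-resilient* for $P$ if it minimizes $P(u)+h(u)+w^Tu$ over $\mathcal U$ for some $\|w\|\le\epsilon$. An *$\epsilon$-rule* is a map $\mathsf u$ that assigns an $\epsilon$-resilient relaxation $\mathsf u(P)$ to every perturbation function $P$.

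In the interior of $\mathcal U$, the condition says that $\nabla h(u)$ is within $\epsilon$ of $-\partial P(u)$. The equilibrium of [1] is the case $\epsilon=0$. A rule makes the relaxation a definite property of the learning problem. In particular, two independent samples that estimate $\mathsf u(P)$ well produce nearly the same specification.

A *model* consists of hypothesis classes, losses and a set of candidate distributions. It has *value accuracy $\xi$* if $\operatorname{gap}(P,\hat P)\le\xi$ with probability at least $7/8$ under each candidate. An estimator knows the model and the rule and sees all the samples.

### 3.2 A Lower Bound for Every Cost and Rule

The lower bound involves two constants of the cost. By Alexandrov's theorem, $\nabla h$ is differentiable almost everywhere [7, Ch. 13]. Hence there are $u^0\in[1/4,3/4]^m$ and $\beta>0$ such that
$$\|\nabla h(u)-\nabla h(u^0)\|\le\beta\|u-u^0\|\quad\text{for all }u\in\mathcal U.\tag{1}$$
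Set
$$\epsilon_h=\min\Big\{\beta/8,\ \min_i\min_{u\in[1/8,7/8]^m}\partial_ih(u)\Big\},$$
which is positive by Assumption 1. For the cost $h(u)=\alpha\|u\|^2$ used in [1], we have $\beta=2\alpha$ and $\epsilon_h=\alpha/4$ for every $m$.

> **Theorem 1.** *Let $h$ be admissible and let $\mathsf u$ be an $\epsilon$-rule with $0\le\epsilon<\epsilon_h$. Let $d,N\ge1$ be integers such that $\xi=3\sqrt{d/N}\le\min\{1,\beta\}$, and put $L=\ln(e+\epsilon^2/(\beta m\xi))$. There is a model with value accuracy $\xi$, linear losses and a convex class $\mathcal F=\mathcal F_\theta$ with the following property. For every estimator $\hat u$, under some candidate distribution and with probability at least $1/4$,*
> $$\|\hat u-\mathsf u(P)\|\ \ge\ c\cdot\begin{cases}\sqrt{\xi/\beta}, & \epsilon^2\le\beta m\xi,\\[4pt] \dfrac{\xi}{\epsilon}\sqrt{m\,\min\Big\{m,\dfrac{L}{\ln(eL)}\Big\}}, & \epsilon^2>\beta m\xi.\end{cases}$$
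> *Here $c>0$ is a universal constant.*

The proof is in Appendix A. The first case gives (C1). For quadratic costs it shows more: with $m\ge\epsilon^2/(\beta\xi)$ constraints, the exact equilibrium of [1] is optimal up to a constant among all $\epsilon$-rules.

The second case uses chains of requirements that act at geometrically decreasing scales. To stay approximately at equilibrium, a rule must respond to perturbations at most of these scales. We arrange for the perturbations to live on nested regions, so that their sum is only a constant times larger than any one of them. The responses, in contrast, add in squares.

### 3.3 Relation to Classical Stability Results

**Variational principles.** By Ekeland's principle [8], an empirical equilibrium lies within $O(\xi/\epsilon)$ of *some* $\epsilon$-resilient relaxation. That relaxation depends on the sample, so this does not define a rule.

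**Convex selections.** Sets of approximately optimal points of convex problems are convex and Lipschitz stable [7, Thm. 7.69]. The Steiner point selects from convex sets with the optimal Lipschitz constant, of order $\sqrt m$ [9]; see [10] for the general theory. The $\epsilon$-resilient relaxations need not form a convex set. When $\ell_0=0$, for example, they can form a curved piece of the boundary of the feasible region, and averaging them gives a needlessly loose specification.

**Reproducibility and minimax theory.** Ahn et al. [11] study how much the outputs of first-order methods vary between runs, subject to approximate optimality in value. Our reduction from estimation to a modulus of continuity follows Donoho and Liu [12], and the first case of Thm. 1 is a standard hypercube argument [13]. The multiscale construction is the new part of the lower bound.

## 4 A Stable Resilient Rule

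Fix $0<\epsilon\le1$ and define the Lipschitz envelope
$$F(x)=\min_{u\in\mathcal U}\big[P(u)+h(u)+\epsilon\|u-x\|\big]=\max_{\|w\|\le\epsilon}\big[V_P(w)-w^Tx\big],\qquad x\in\mathbb R^m.\tag{2}$$
The two expressions agree by the minimax theorem. For a standard Gaussian vector $Z$, a temperature $\tau>0$ and a width $\sigma>0$, let
$$\Psi_\sigma(x,\tau)=\max_{\gamma\in\mathbb R^m}\ -\tau\ln\mathbb E\exp\Big(-\frac{F(x+\sigma\tau Z)}{\tau}+\sigma\gamma^TZ\Big).\tag{3}$$
At $\gamma=0$, this is the local entropy of [14]. Maximizing over $\gamma$ forces the associated Gibbs measure to have mean $x$. As for the entropic barrier [15], the Hessian is then governed by an inverse covariance. Consequently, a perturbation of $F$ can change the gradient substantially only in directions in which gradient descent contracts.

The rule runs gradient descent while the temperature falls to zero. Related continuation schemes appear in Gaussian homotopy [16] and recursive regularization [17]. The starting point is a functional Steiner point [18].

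Let $R=\epsilon/\mu$ if $h$ is $\mu$-strongly convex, and $R=\sqrt m$ otherwise. Fix a schedule with $L_0=0$ and $L_j\ge L_{j-1}+1$, and set
$$T=\frac{100R}{\epsilon},\quad \eta_j=\frac{\epsilon^2}{100j^2},\quad\Lambda_j=5\ln(eL_j),\quad v_j=\frac{\eta_j}{m\Lambda_j},\quad\sigma_j^2=\frac{j^2L_j}{v_j}.\tag{4}$$

**Algorithm 1 (annealed resilient rule).**

1. Start at $x(0)=\mathbb E\,\nabla V_P(w)$, where $w$ is uniform in the ball of radius $\epsilon$.
2. For $j=1,2,\dots$, while $\ln\frac{T}{T-t}\in[L_{j-1},L_j]$, follow $\dot x=-\nabla_x\Psi_{\sigma_j}\big(x,v_j(T-t)\big)$.
3. Return $\mathsf u(P)=\lim_{t\to T}x(t)$.

> **Theorem 2.** *For every admissible $h$ and $0<\epsilon\le1$, Alg. 1 defines an $\epsilon$-rule. If $\operatorname{gap}(P,P')\le\xi$ and $L=\ln(e+\epsilon R/(m\xi))\le L_J$, then*
> $$\|\mathsf u(P)-\mathsf u(P')\|\le120\,J\,\frac{\xi}{\epsilon}\sqrt{mL\ln(eL_J)}.$$

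The proof is in Appendix B. If $\xi$ is known, we take $L_1=L$ and $J=1$. The schedule $L_j=2^{2^j}$ gives one rule for all sample sizes, at the price of a factor $O(\ln\ln(e^eL))$. In either case, the estimator is $\mathsf u(\hat P)$.

To compare the bounds, let $\mathfrak R$ be the infimum of the numbers $r$ for which some $\epsilon$-rule has the following property: in every model with value accuracy $\xi$, some estimator is within $r$ of $\mathsf u(P)$ with probability $7/8$ under each candidate. Prop. 2 and Thms. 1–2 give the following.

**Corollary 1.** *Let $h(u)=\alpha\|u\|^2$, $0\le\epsilon<\min\{1,\alpha/4\}$ and $\xi=3\sqrt{d/N}\le\min\{2\alpha,1/(8\alpha)\}$. If $\epsilon^2\le2\alpha m\xi$, then $\mathfrak R\asymp\sqrt{\xi/\alpha}$. Otherwise, if $L=\ln(e+\epsilon^2/(2\alpha m\xi))\le m$, then*
$$c\,\frac{\xi}{\epsilon}\sqrt{\frac{mL}{\ln(eL)}}\ \le\ \mathfrak R\ \le\ 120\,\frac{\xi}{\epsilon}\sqrt{mL\ln(eL)}.$$
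*All constants are universal.*

## 5 Conclusion

The value guarantee of resilient learning does not carry over to the exact equilibrium at the same rate, whatever the admissible cost. A tolerance in the equilibrium condition restores the exponent $1/2$ in $N$, at the price of a factor $\sqrt m/\epsilon$ and about the square root of a logarithm. For quadratic costs and $L\le m$, our bounds differ by a factor of order $\ln(eL)$. They do not match when $L$ is much larger than $m$, a regime we do not pursue here. We also make no claim about the cost of computing Alg. 1.

## A Proof of Thm. 1

We first embed convex functions in learning problems. We then bound from below the modulus of continuity of the rule, using one scale and then many. Finally, we turn that modulus into an estimation error.

### A.1 Embedding convex functions

Let $X\subseteq[-\delta,\delta]^m$ be a box, with $\delta\le1/8$, and put $p=\nabla h(u^0)$. For a continuous convex function $g$ on $X$, the risk vectors $(g(x)-p^Tx,\ u^0+x)$, $x\in X$, have perturbation function
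$$P_g(u)=\min\{g(x)-p^Tx:\ x\in X,\ u^0+x\preceq u\}.$$

**Lemma 1.** *The point $s(g)=\mathsf u(P_g)-u^0$ belongs to $X$. It minimizes $g(x)+w^Tx$ over $X$ for some $\|w\|\le\epsilon+\beta\delta\sqrt m$.*

*Proof.* Let $u=\mathsf u(P_g)$, with tilt $w'$, and let $x$ attain $P_g(u)$. Since $\epsilon<\epsilon_h$, all entries of $\nabla h(u^0+x)+w'$ are positive. By convexity of $h$, replacing $u$ by $u^0+x$ would strictly decrease the tilted objective unless $u=u^0+x$. So $u=u^0+x$, and $x$ minimizes $g(x')+(w'-p)^Tx'+h(u^0+x')$ over $X$. The first-order condition gives the claim with $w=w'+\nabla h(u^0+x)-p$, whose norm is bounded using (1). ∎

Define
$$\omega_X(\xi)=\sup\{\|s(g)-s(g')\|:\ \|g-g'\|_\infty\le\xi\}.$$
Subdividing the segment from $g$ to $g'$ gives
$$\|s(g)-s(g')\|\le\frac{\omega_X(\xi)}{\xi}\big(\|g-g'\|_\infty+\xi\big).\tag{5}$$

### A.2 One scale

**Lemma 2.** *If $0<\xi\le\beta$, then $\omega_X(\xi)\ge\frac14\min\{\sqrt{\xi/\beta},\ \sqrt m\,\xi/\epsilon\}$ for some box $X$.*

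*Proof.* Let $2\delta$ be the claimed bound, $X=[-\delta,\delta]^m$ and $\kappa=2(\epsilon/\sqrt m+\beta\delta)$. Then $\delta\le1/8$ and $2\kappa\delta\le\xi$. For $\sigma\in\{\pm1\}^m$, put $g_\sigma(x)=-\kappa\sigma^Tx$.

The tilt in Lemma 1 has norm at most $\kappa\sqrt m/2$, so $|w_i|\ge\kappa$ for at most $m/4$ indices. For every other index, $s_i(g_\sigma)=\delta\sigma_i$. Averaging over the edges of the cube, we find $\sigma,\sigma'$ that differ only in a coordinate $i$ and that both satisfy this equality at $i$. Then $\|s(g_\sigma)-s(g_{\sigma'})\|\ge2\delta$, while $\|g_\sigma-g_{\sigma'}\|_\infty=2\kappa\delta\le\xi$. ∎

### A.3 A chain of scales

In this subsection and the next, $K$ is an integer larger than a universal constant $K_0$. Asymptotic notation refers to $K\to\infty$ and hides only universal constants. Put
$$q=K^{-20},\qquad\delta_k=q^{k-1},\qquad X_K=\prod_{k=1}^K[-\delta_k,\delta_k].$$
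For $x\in X_K$, we use the normalized coordinates $y_k=x_k/\delta_k\in[-1,1]$.

Fix a smooth $\chi:\mathbb R\to[0,1]$ that is supported in $[0,1]$ and equals $1$ on $[K^{-2},1-K^{-2}]$, with $\chi'=O(K^2)$ and $\chi''=O(K^4)$. For a shift $o_k\in[0,1]$ and an index $I\in\{-K,\dots,K+1\}^{k-1}$, let
$$\chi_{k,I}(y)=\prod_{i<k}\chi(Ky_i+o_k-I_i).$$
For $k=1$, there is one such function, equal to $1$. For fixed $k$, the supports have disjoint interiors. Let $\mathcal G$ be the family of functions
$$g(x)=\sum_{k=1}^K\delta_k\Big[\frac{y_k^2}{2}-\sum_I\chi_{k,I}(y)\,(a_{k,I}\,y_k+b_{k,I})\Big]\tag{6}$$
with arbitrary shifts and with coefficients in $[-2,2]$.

These functions are convex. Indeed, the inner sum at level $k$ is affine in $y_k$, and its other second derivatives in $y$ are $O(K^6)$. Moreover, $\delta_k\le\sqrt{q\delta_i\delta_l}$ for $i<k$ and $l\le k$. The Hessian of (6) in $y$, evaluated on a vector $z$, is therefore at least
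$$\sum_k\delta_kz_k^2-O(K^7\sqrt q)\Big(\sum_k\sqrt{\delta_k}\,|z_k|\Big)^2\ \ge\ \big(1-O(K^{-2})\big)\sum_k\delta_kz_k^2.$$

We draw $g$ at random, with independent shifts uniform on $[0,1]$ and independent coefficients uniform on $[-1,1]$. Define
$$\bar a_k(y)=\sum_I\chi_{k,I}(y)\,a_{k,I}\in[-1,1],\qquad\operatorname{res}(g,x)=\sum_k|y_k-\bar a_k(y)|.$$
Differentiating (6) gives $\partial g/\partial x_k=y_k-\bar a_k(y)+O(K^{-17})$. If $x$ minimizes $g+w^Tx$ over $X_K$, then
$$\operatorname{res}(g,x)\le\|w\|_1+o(1).\tag{7}$$
For coordinates with $y_k=\pm1$, this uses the one-sided optimality condition and $|\bar a_k|\le1$.

**Lemma 3.** *Let $\Gamma=\sqrt K/30$ and $\zeta=q^{K+1}$. Suppose that a Borel map $s:\mathcal G\to X_K$ satisfies*
$$\|s(g)-s(g')\|\le\Gamma\big(\|g-g'\|_\infty+\zeta\big).\tag{8}$$
*Then $\mathbb E\operatorname{res}(g,s(g))\ge K/8$.*

*Proof.* Write $y$ for the normalized coordinates of $s(g)$.

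**[Smoothing]** Collect the numbers $\delta_ka_{k,I}$ and $\delta_kb_{k,I}$ in a vector $\mathbf t$. With the shifts fixed, we regard $s$ as a function of $\mathbf t$. Changing $\mathbf t$ by $\mathbf v$ changes $g$ by at most $2K\|\mathbf v\|_\infty$.

Let $\eta=q^K$ and $\tilde s(\mathbf t)=\mathbb E\,s(\mathbf t+\eta U)$, where the entries of $U$ are independent with a fixed smooth density supported in $[-1,1]$. Then $\tilde s$ is smooth and takes values in $X_K$. By (8), its normalized coordinates satisfy $\tilde y_k=y_k+O(K^{-18})$.

Consider a direction $\mathbf v$ with $\|\mathbf v\|_\infty\le1$ and $\|\mathbf v\|_1\le2K$ that changes $g$ by at most $4$ in sup norm. By (8),
$$\|\tilde s(\mathbf t+\zeta\mathbf v)-\tilde s(\mathbf t)\|\le5\Gamma\zeta.$$
To bound the second derivative along this segment, subtract the constant $s(\mathbf t)$ from the integrand and differentiate the density. The integrand is $O(\Gamma K\eta)$. The second derivative of the density of $\eta U$ in direction $\mathbf v$ has $L^1$ norm $O(\|\mathbf v\|_1^2/\eta^2)$. So the second derivative of $\tilde s$ is $O(\Gamma K^3/\eta)$, and Taylor's formula gives
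$$\|D\tilde s(\mathbf t)[\mathbf v]\|\le5\Gamma+O(\Gamma K^3\zeta/\eta)\le6\Gamma.\tag{9}$$

**[Active cells]** Let $y^{(k)}$ be the normalized output of $s$ when all level-$k$ coefficients are set to zero. It depends neither on those coefficients nor on $o_k$. By (8),
$$|y_i-y_i^{(k)}|\le3\Gamma q\quad\text{for }i<k.$$
Define
$$I(k)=\big(\lfloor Ky_i^{(k)}+o_k\rfloor\big)_{i<k},\qquad a_k=a_{k,I(k)},\qquad b_k=b_{k,I(k)}.$$
With probability at least $1-4/K$, the fractional parts of all the numbers $Ky_i^{(k)}+o_k$, $i<k$, lie in $[2K^{-2},1-2K^{-2}]$. On this event $\chi_{k,I(k)}(y)=1$, and so $\bar a_k(y)=a_k$. Hence
$$\mathbb E|\tilde y_k-a_k|\le\mathbb E|y_k-\bar a_k(y)|+o(1).\tag{10}$$

**[Upper bound on the responses]** Let $\mathbf v_k$ have entry $1$ at $\delta_ka_{k,I(k)}$, entry $-\tilde y_k$ at $\delta_kb_{k,I(k)}$, and zeros elsewhere. It changes $g$ by $-\psi_k$, where
$$\psi_k(y')=(y'_k-\tilde y_k)\,\chi_{k,I(k)}(y').$$
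Given $y'$, let $k$ be the largest index with $\psi_k(y')\ne0$, if there is one. Then $y'$ lies in the cell $I(k)$, so $|y'_i-\tilde y_i|\le2/K$ for all $i<k$. Consequently,
$$\sum_i|\psi_i(y')|\le K\cdot\frac2K+2=4.$$
Thus (9) applies to $\sum_k\pm\mathbf v_k$ for every choice of signs. Averaging its square over the signs gives $\sum_k\|D\tilde s[\mathbf v_k]\|^2\le36\Gamma^2$. The $k$-th entry of $D\tilde s[\mathbf v_k]$ is
$$D_k=\frac{\partial\tilde y_k}{\partial a_k}-\tilde y_k\frac{\partial\tilde y_k}{\partial b_k}.$$
By Cauchy–Schwarz,
$$\sum_k|D_k|\le6\Gamma\sqrt K=K/5.\tag{11}$$

**[Lower bound on the responses]** Condition on the shifts and on the coefficients of the other levels. This fixes $I(k)$. Condition also on the level-$k$ coefficients of the other cells. Then $(a_k,b_k)$ is uniform on $[-1,1]^2$.

Let $\varphi(a)=(1-a^2)/2$, so that $\mathbb E\varphi(a_k)=1/3$. Integration by parts in $a_k$ gives
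$$\mathbb E\Big[\varphi(a_k)\frac{\partial\tilde y_k}{\partial a_k}\Big]=\mathbb E[a_k\tilde y_k]\ge\frac13-\mathbb E|\tilde y_k-a_k|.$$
The average of $\tilde y_k\,\partial\tilde y_k/\partial b_k$ over $b_k$ is $\frac14[\tilde y_k^2]_{b_k=-1}^{b_k=1}\le\frac14$. Therefore
$$\mathbb E[\varphi(a_k)D_k]\ge\frac14-\mathbb E|\tilde y_k-a_k|.$$
Sum over $k$ and use $0\le\varphi\le1/2$ together with (10) and (11). This yields
$$\mathbb E\operatorname{res}(g,s(g))\ge K/4-K/10-o(K)\ge K/8.\qquad∎$$

### A.4 Many chains

**Lemma 4.** *If $K_0<K\le m$ and $K^{20(K+1)}\le\epsilon^2/(\beta m\xi)$, then $\omega_X(\xi)\ge\xi\sqrt{mK}/(1800\,\epsilon)$ for some box $X$.*

*Proof.* Put $n=\lfloor m/K\rfloor$, $\delta=\epsilon/(\beta\sqrt m)\le1/8$ and $\kappa=60\epsilon/\sqrt m$. On $X=(\delta X_K)^n\times\{0\}^{m-nK}$, consider the functions
$$G(x)=\kappa\delta\sum_{j=1}^ng_j(x^{(j)}/\delta),\qquad g_j\in\mathcal G,$$
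where $x^{(j)}$ is the $j$-th block of $x$.

The rule need not be measurable, so we first discretize it. The family above is compact in $C^1$. Hence there is a Borel map $G\mapsto G^\circ$ onto a finite subfamily such that $\|G-G^\circ\|_\infty\le\xi$ and $\sup_X\|\nabla G-\nabla G^\circ\|\le\epsilon$. Set $s^\circ(G)=s(G^\circ)$. By Lemma 1 and first-order optimality, $s^\circ(G)$ minimizes $G+w^Tx$ for some $\|w\|\le3\epsilon$.

Draw $g_1,\dots,g_n$ independently as in Section A.3. By (7) and $nK\ge m/2$, the residuals of the $n$ rescaled blocks always sum to at most
$$\frac{\|w\|_1}{\kappa}+n\cdot o(1)\le\frac m{20}+n\cdot o(1)<\frac{nK}{8}.\tag{12}$$

Suppose the lemma is false, so that $\kappa\,\omega_X(\xi)/\xi<\sqrt K/30$. Fix all functions but $g_j$. By (5), replacing $g_j$ with $g_j'$ moves the $j$-th block of $s^\circ/\delta$ by at most
$$\frac{\kappa\,\omega_X(\xi)}{\xi}\Big(\|g_j-g_j'\|_\infty+\frac{3\xi}{\kappa\delta}\Big).$$
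Since $3\xi/(\kappa\delta)=\beta m\xi/(20\epsilon^2)\le q^{K+1}$, condition (8) holds. By Lemma 3, every block has expected residual at least $K/8$. This contradicts (12). ∎

### A.5 From the modulus to estimation

Let $\xi'=\xi/6=\frac12\sqrt{d/N}$. We claim that, for some box $X$, the modulus $\omega=\omega_X(\xi')$ is at least a universal constant times the rate in Thm. 1.

If $\epsilon^2\le\beta m\xi$, this follows from Lemma 2. Otherwise, let $K\le m$ be the largest positive integer with $K^{20(K+1)}\le\epsilon^2/(\beta m\xi')$. Either $K=m$ or $20(K+2)\ln(K+1)>L$. In both cases $K\ge c'\min\{m,L/\ln(eL)\}$ for a universal $c'>0$. The claim follows from Lemma 4 if $K>K_0$, and from Lemma 2 if not.

**[Two ordered functions]** Choose $g,g'$ with $\|g-g'\|_\infty\le\xi'$ and $\|s(g)-s(g')\|\ge\omega/2$. Put $g_0=\max\{g,g'\}$. By the triangle inequality, some $g_1\in\{g,g'\}$ satisfies
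$$g_1\le g_0\le g_1+\xi',\qquad\|\mathsf u(P_{g_0})-\mathsf u(P_{g_1})\|\ge\omega/4.\tag{13}$$

**[The model]** The features are $z\in\{\pm1\}^{2^d}$, and there are no labels. The parameters $\theta=(r,x,b)$ range over the convex hull of the points
$$(g_0(x),\,x,\,0)\quad\text{and}\quad(g_1(x)+\xi',\,x,\,\mathbf e_l),\qquad x\in X,\ 1\le l\le2^d.$$
The prediction is $f_\theta(z)=(r-b^Tz,\ x)$. The losses are affine in the prediction and bounded on its range:
$$\ell_0=r-b^Tz-p^Tx,\qquad\ell_i=u^0_i+x_i.$$

Under the candidate $Q_0$, the entries of $z$ are independent uniform signs. Under $Q_l$, the $l$-th entry instead has mean $\xi'$. By (13) and convexity, the least expected value of $r-b^Tz$ at a given $x$ is $g_0(x)$ under $Q_0$ and $g_1(x)$ under each $Q_l$. The perturbation functions are therefore $P_{g_0}$ and $P_{g_1}$.

The constraint losses do not depend on $z$, and $\|b\|_1\le1$. Hence $\operatorname{gap}(P,\hat P)\le\|\bar z-\mathbb Ez\|_\infty$, where $\bar z$ is the mean of the $N$ samples for the objective. By Hoeffding's inequality, this exceeds $\xi$ with probability at most $2^{d+1}e^{-9d/2}<1/8$. We give the constraints a fixed known distribution, so that their samples carry no information.

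**[Testing]** Let $\bar Q$ be the average of the laws $Q_l^{\otimes N}$, $l\ge1$. The likelihood ratios $\prod_{n=1}^N(1+\xi'z_{n,l})$ are independent under $Q_0$, so
$$\chi^2(\bar Q,Q_0^{\otimes N})=2^{-d}\big[(1+\xi'^2)^N-1\big]\le2^{-d}e^{d/4}\le1.$$
The total variation distance is thus at most $1/2$, and the two error probabilities of any test sum to at least $1/2$. Apply this to the test that selects the target in (13) nearest to $\hat u$. Under some candidate, $\|\hat u-\mathsf u(P)\|\ge\omega/8$ with probability at least $1/4$. ∎

## B Proof of Thm. 2

We record the properties of the smoothing, show that the flow ends at an $\epsilon$-resilient relaxation, and then bound its sensitivity. By (2), $F$ is convex and $\epsilon$-Lipschitz, and the envelopes of $P$ and $P'$ differ by at most $\operatorname{gap}(P,P')$.

### B.1 Properties of the smoothing

**Lemma 5.** *Let $F$ be convex and $\epsilon$-Lipschitz, let $\sigma\epsilon\ge\sqrt m$, and write $\Psi=\Psi_\sigma$.*

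*(a) $\Psi$ is smooth, jointly convex in $(x,\tau)$, and $\epsilon$-Lipschitz in $x$. Changing $F$ by at most $\xi$ changes $\Psi$ by at most $\xi$.*

*(b) $F(x)\le\Psi(x,\tau)\le F(x)+m\tau\big(1+\ln(\sigma\epsilon/\sqrt m)\big)$, and $\partial_\tau\Psi\ge0$.*

*(c) Replace $F$ by $F_s=F+sG$, where $F_1$ is also convex and $\epsilon$-Lipschitz and $\|G\|_\infty\le\xi$. For every differentiable curve $x_s$, $s\in[0,1]$, with derivative $z$,*
$$-z^T\frac{d}{ds}\nabla_x\Psi(x_s,\tau)\le\frac{\xi^2}{4\tau}+\frac{\|z\|^2}{\sigma^2\tau}.$$

*Proof.* (a) Substitute $y=x+\sigma\tau Z$. Up to a smooth factor, the expectation in (3) is the normalizing constant of the density
$$\pi(y)\propto\exp\Big(-\frac{F_s(y)-\gamma^T(y-x)}{\tau}-\frac{\|y-x\|^2}{2\sigma^2\tau^2}\Big).\tag{14}$$
These densities form an exponential family with Gaussian tails, so the expectation is smooth in $(x,\tau,\gamma,s)$. The function maximized in (3) tends to $-\infty$ as $\|\gamma\|\to\infty$. Its Hessian in $\gamma$ is $-\Sigma/\tau$, where $\Sigma\succ0$ is the covariance of $\pi$. Its maximizer is therefore unique, and smooth by the implicit function theorem. The two Lipschitz claims are immediate from (3).

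For convexity, we use the Prékopa–Leindler inequality [19]. It states that if $\alpha_0+\alpha_1=1$, with $\alpha_i>0$, and $W(\alpha_0z_0+\alpha_1z_1)\le\alpha_0W_0(z_0)+\alpha_1W_1(z_1)$ for all $z_0,z_1$, then $\int e^{-W}\ge\prod_i(\int e^{-W_i})^{\alpha_i}$.

Fix $\gamma$ and let $(x,\tau)=\sum_i\lambda_i(x_i,\tau_i)$ be a convex combination of two points. Put $\alpha_i=\lambda_i\tau_i/\tau$ and
$$W(z)=\frac{F(x+\sigma\tau z)}{\tau}-\sigma\gamma^Tz+\frac{\|z\|^2}{2},$$
and define $W_i$ in the same way from $(x_i,\tau_i)$. The hypothesis holds because
$$x+\sigma\tau\sum_i\alpha_iz_i=\sum_i\lambda_i(x_i+\sigma\tau_iz_i).$$
Applying $-\tau\ln$ to the conclusion gives joint convexity for fixed $\gamma$. Maximizing over $\gamma$ preserves it.

(b) Taking $\gamma\in\partial F(x)$ gives the lower bound. For the upper bound, let $\rho=\sqrt m/(\sigma\epsilon)\le1$. Change measure to $\mathcal N(0,\rho^2I)$ and apply Jensen's inequality. The term containing $\gamma$ has mean zero, so
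$$\Psi\le\mathbb EF(x+\sigma\tau\rho Z)+\tau\,\mathrm{KL}\big(\mathcal N(0,\rho^2I)\,\|\,\mathcal N(0,I)\big)\le F(x)+m\tau+m\tau\ln(1/\rho).$$
The convex function $\Psi(x,\cdot)$ thus approaches its infimum as $\tau\to0$. Hence it is nondecreasing.

(c) The optimal $\gamma$ is characterized by $\mathbb E_\pi y=x$, and the envelope theorem gives $\nabla_x\Psi=\gamma$. Differentiating $\mathbb E_\pi y=x_s$ by means of (14) gives
$$\frac{d\gamma}{ds}=\tau\Sigma^{-1}z-\frac{z}{\sigma^2\tau}+\Sigma^{-1}\operatorname{Cov}_\pi(y,G(y)).$$
Let $Q=z^T\Sigma^{-1}z$, which is the variance of $z^T\Sigma^{-1}y$. By Cauchy–Schwarz,
$$-z^T\frac{d\gamma}{ds}\le-\tau Q+\xi\sqrt Q+\frac{\|z\|^2}{\sigma^2\tau}.$$
The first two terms sum to at most $\xi^2/(4\tau)$. ∎

For the parameters in (4), we have $\sigma_j^2\epsilon^2/m=100j^4L_j\Lambda_j$ and $j\le L_j$. Therefore
$$1+\ln(\sigma_j\epsilon/\sqrt m)\le4.2+3\ln L_j\le\Lambda_j.$$
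During phase $j$, Lemma 5(b) thus gives
$$F\le\Psi\le F+\eta_j(T-t).\tag{15}$$
The vector field is smooth in each phase and bounded by $\epsilon$. So the trajectory exists and converges as $t\to T$.

### B.2 The output is $\epsilon$-resilient

Let $x_j$ be the point reached at the end of phase $j$, let $r_j=Te^{-L_j}$ be the remaining time, and let $A_j=\|\nabla_x\Psi\|$ there. By convexity and (15),
$$F(y)\ge F(x_j)-A_j\|y-x_j\|-\eta_jr_j\quad\text{for all }y.\tag{16}$$

This also holds for $j=0$, with $x_0=x(0)$, $A_0=0$ and $\eta_0=\epsilon^2/100$. Indeed, for almost every $w$, the gradient $\nabla V_P(w)$ is the minimizer defining $V_P(w)$. It lies within $R$ of any minimizer $u^\star$ of $P+h$, by strong convexity or because $\mathcal U$ has diameter $\sqrt m$. Since $u^\star$ minimizes $F$, we get $F(x_0)-\min F\le\epsilon R=\eta_0r_0$.

In phase $j$, write $\gamma=\nabla_x\Psi$ and consider the energy
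$$\mathcal E=\tfrac12\|\gamma\|^2+v_j\,\partial_\tau\Psi.$$
The pair $(x,\tau)$ has velocity $-(\gamma,v_j)$. By joint convexity,
$$\dot{\mathcal E}=-(\gamma,v_j)^T\,\nabla^2\Psi\,(\gamma,v_j)\le0.$$
Since $\partial_\tau\Psi\ge0$, it follows that $\mathcal E\ge A_j^2/2$ throughout the phase.

The total decrease of $\Psi$ over the phase is $\int(\mathcal E+\frac12\|\gamma\|^2)\,dt$. By (15), and by (16) for $j-1$, it is at most
$$F(x_{j-1})+\eta_jr_{j-1}-F(x_j)\le(\eta_{j-1}+\eta_j)\,r_{j-1}+\int A_{j-1}\|\gamma\|\,dt.$$
Now $A_{j-1}\|\gamma\|\le\frac12A_{j-1}^2+\frac12\|\gamma\|^2$, and the phase lasts at least $r_{j-1}/2$. Hence
$$A_j^2\le A_{j-1}^2+4(\eta_{j-1}+\eta_j).$$
Summing gives $A_j^2\le4(1+\pi^2/3)\epsilon^2/100<\epsilon^2/4$.

Letting $j\to\infty$ in (16), the output $\bar x$ satisfies
$$F(y)\ge F(\bar x)-\tfrac\epsilon2\|y-\bar x\|\quad\text{for all }y.\tag{17}$$
Let $u$ attain the minimum in (2) at $\bar x$. Then $F(u)\le F(\bar x)-\epsilon\|u-\bar x\|$, so (17) forces $u=\bar x$. Thus $\bar x\in\mathcal U$ and $F(\bar x)=(P+h)(\bar x)$. Since $F\le P+h$, the point $\bar x$ minimizes $P+h+\frac\epsilon2\|\cdot-\bar x\|$ over $\mathcal U$. By the subdifferential sum rule, it is $\epsilon$-resilient.

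### B.3 Bounding the sensitivity

Let $x(t)$ and $x'(t)$ be the trajectories for $P$ and $P'$, whose envelopes are $F$ and $F'$.

**[Initial points]** By the divergence theorem, $x(0)=(m/\epsilon)\,\mathbb E[V_P(\epsilon S)S]$, where $S$ is uniform on the unit sphere. Since $\mathbb E|S_1|\le m^{-1/2}$,
$$\|x(0)-x'(0)\|\le\sqrt m\,\xi/\epsilon.$$

**[High temperatures]** Interpolate linearly between $F$ and $F'$, and between the initial points. Let $x_s(t)$ be the resulting trajectories, and put $z=\partial_sx_s$. Use the time variable $\lambda=\ln\frac{T}{T-t}$, for which $d\lambda=v_j\,dt/\tau$. In phase $j$, Lemma 5(c) gives
$$\frac{d}{d\lambda}\|z\|^2\le\frac{\xi^2}{2v_j}+\frac{2}{j^2L_j}\|z\|^2.$$
The coefficient of $\|z\|^2$ has total integral at most $2\sum_jj^{-2}<4$, and $v_j$ decreases with $j$. Apply Grönwall's inequality up to $\lambda=L\le L_J$ and integrate over $s$. At that time,
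$$\|x-x'\|^2\le e^4\Big(\frac{m\xi^2}{\epsilon^2}+\frac{L\xi^2}{2v_J}\Big)=e^4\,\frac{m\xi^2}{\epsilon^2}\big(1+250J^2L\ln(eL_J)\big).$$

**[Low temperatures]** The two smoothings $\Psi$ and $\Psi'$ are convex and differ by at most $\xi$. Hence
$$\frac{d}{dt}\|x-x'\|^2\le2\big[\Psi(x')-\Psi(x)+\Psi'(x)-\Psi'(x')\big]\le4\xi.$$
The remaining time is $Te^{-L}\le100m\xi/\epsilon^2$, so the squared distance grows by at most $400m\xi^2/\epsilon^2$. Since $251e^4+400<120^2$, the theorem follows. ∎

## C Proofs from Section 2

**Proposition 1.** Put $\zeta=M\nu+\xi_0$. With probability $1-(m+1)\delta$, each statistical risk vector of $\mathcal F$ is within $\zeta$ in every coordinate of an empirical risk vector of $\mathcal F_\theta$, and conversely. The same then holds for the closed convex hulls.

If $(r,u)$ is feasible for one problem and $r'$ is the nearby risk vector of the other, then $r'$ is feasible at $u'_i=\min\{u_i+\zeta,1\}$. The tilted objective increases by at most $\zeta(1+\max_{\mathcal U}\|\nabla h\|_1+\|w\|_1)$, and $\|w\|_1\le\sqrt m$. ∎

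**Proposition 2.** Let $u$ and $u'$ be the two equilibria. We have $V_P(w)\le V_P(0)+w^Tu$. By strong convexity, $V_{P'}(w)\ge V_{P'}(0)+w^Tu'-\|w\|^2/(2\mu)$. Thus
$$w^T(u'-u)\le2\xi+\frac{\|w\|^2}{2\mu}\quad\text{for }\|w\|\le1.$$
Take $w$ in the direction of $u'-u$ with norm $2\sqrt{\mu\xi}\le1$. ∎
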